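# The Cost of Ill-Conditioning in List-Decodable Regression using Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable regression with batches, a fraction $\alpha$ of the batches hold $n$ i.i.d. samples from a linear model in $\mathbb R^d$, and an adversary supplies the rest. Das, Jain, Kong and Sen gave a polynomial-time algorithm whose number of batches is nearly linear in $d$. Its error is $\tilde O(\kappa\sigma/\sqrt{n\alpha})$, where $\kappa$ is the condition number of the covariates and $\sigma$ is the noise level.

We prove that this error is optimal in all four parameters for statistical query algorithms with fewer than about $d^2/(\alpha n+1/\alpha)^2$ batches. If $n\ll\kappa/\alpha$, such algorithms admit no error bound at all. The same instances are hard for low-degree tests. We also give a polynomial-time algorithm showing that this barrier ends where the lower bound does. For Gaussian covariates and constant $\alpha$, removing the condition number costs $\tilde\Theta((d/n)^2)$ batches.

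## 1 Introduction

When most of a data set is adversarial, a learner can only hope for a short list of regression vectors, one of which is accurate. For individual samples, statistical query (SQ) lower bounds indicate that this takes super-polynomial resources [DKPPS21]. Das, Jain, Kong and Sen [DJKS23] showed that the difficulty disappears when samples arrive in batches, each wholly genuine or wholly adversarial. With $d\log d\cdot\mathrm{poly}(n,1/\alpha)$ batches, their algorithm satisfies

$$
n\gtrsim\frac{\kappa^2\log^2(2/\alpha)}{\alpha}
\quad\Longrightarrow\quad
\min_{w\in L}\|w-w^*\|\lesssim\frac{\kappa\,\sigma\log(2/\alpha)}{\sqrt{n\alpha}}.
\tag{1}
$$

Here $L$ is the output list, and the covariates have second-moment matrix $\Sigma$ with norm $1$ and condition number $\kappa$.

The role of $\kappa$ in (1) is surprising. Least squares is invariant under linear changes of coordinates, so its prediction error does not involve $\kappa$. Converting prediction error to Euclidean error costs only $\sqrt\kappa$. One might therefore expect a better algorithm to remove $\kappa$ from the batch size and reduce it to $\sqrt\kappa$ in the error. We determine how many batches such an improvement requires.

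**Theorem 1 (Informal).** *Let $\alpha\le1/2$ and $\alpha^{-2}\lesssim n\le d/\log^2d$. Let the covariates be Gaussian with unknown covariance.*

1. *With fewer than $\tilde\Omega(d^2/(\alpha n)^2)$ batches, efficient SQ algorithms have error $\Omega(\kappa\sigma/\sqrt{n\alpha})$, even with exponentially long lists. If $n\ll\kappa/\alpha$, their error exceeds any prescribed multiple of $\sigma$.*
2. *With $\tilde O(d^2/(\alpha^3n^2))$ batches, a polynomial-time algorithm returns at most $4/\alpha$ vectors, one of which has prediction error $O(\sigma)$, for every $\kappa$.*

Section 3 states the model and Section 5 the formal results. Section 6 explains the ideas. We prove the lower bound in Section 7 and the upper bound in Section 8. The supporting lemmas are proved in the appendices.

## 2 Related Work

**Regression from Batches.** Diakonikolas, Kane, Karmalkar, Liu and Pittas [DKKLP25] reduce the batch size to $\alpha^{-\delta}$ for any constant $\delta>0$. They assume isotropic covariates with certifiably bounded moments and use $\mathrm{poly}((dn)^{1/\delta},1/\alpha)$ batches. Their evidence of hardness concerns batch sizes below $\log(1/\alpha)$. Jain et al. [JSKDO23] treat heterogeneous, non-adversarial batches with bounded condition number. We know of no earlier computational lower bound for the batch sizes in (1).

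**Robust Regression with Unknown Covariance.** For single samples with a small fraction $\epsilon$ of outliers, Diakonikolas, Kong and Stewart [DKS19] proved a quadratic SQ lower bound, building on [DKS17]. We use their hidden-direction framework and their idea of letting the corruption rate depend on the label.

The closest result is due to Adil, Błasiok, Chen and Sridharan [ABCS26]. They prove an SQ lower bound of $d^2/(\sqrt\kappa\,e^{O(1/\epsilon)})$ samples for prediction error $o(\sqrt{\epsilon\kappa})$. For $\epsilon\kappa\gtrsim1$ they prove a low-degree lower bound of $\tilde\Omega(\min\{d\epsilon^2\kappa^2,\epsilon^2d^2\})$, and ask whether it can be matched when $\kappa\le\sqrt d$. The case $n=1$ of our theorem raises both bounds to $\tilde\Omega(\epsilon^2d^2)$. This gives a negative answer in these models for $\kappa$ below $\sqrt d$ by polylogarithmic factors.

The threshold $\epsilon^2d^2$ also appears in robust covariance estimation [DHPT25]. Ivkov and Kothari [IK22] handle unknown covariance in the single-sample list-decodable setting with $d^{\mathrm{poly}(1/\alpha)}$ resources.

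**Block Mixtures and Moment Certificates.** Cherapanamjeri et al. [CHKRT20] apply sum-of-squares relaxations to block covariances in heavy-tailed estimation. They also give evidence that a covariance spike is hard to detect when its sign varies across $d$ blocks. That unlabeled problem is a precursor of our construction. Hopkins and Tiegel [HT26] certify fourth moments within a factor $O(\sqrt d)$. Lemma 10 is a version of their certificate.

**Multi-filtering.** Like [DJKS23], our algorithm follows the multi-filter approach of [DKK20]. We replace its overlapping splits by random partitions. These use a signed-square map followed by a threshold cut, a device familiar from explainable clustering [MS21].

## 3 Problem formulation

The input is a collection $B$ of $m$ batches. Batch $b$ consists of a matrix $X^b\in\mathbb R^{n\times d}$ and labels $y^b\in\mathbb R^n$. An unknown set $G$ of at least $\alpha m$ batches contains independent samples from a distribution $\mathcal D$ with $y=w^*\cdot x+e$. The other batches may depend arbitrarily on these samples. We assume $\Sigma=\mathbb E[xx^\top]\succ0$.

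**Distribution Assumptions.** The lower bound uses Gaussian covariates and noise. The algorithm needs only the following.

1. The form $H(v^\top\Sigma v)^2-\mathbb E(x\cdot v)^4$ is a sum of squares in $v$.
2. For some $C_1\ge1$, $\Pr[x^\top\Sigma^{-1}x>C_1^2d]\le1/(100n)$.
3. The noise $e$ is independent of $x$, with mean zero and variance at most $\sigma^2$.

Centered Gaussians satisfy these with $H=3$, and with $C_1=2$ if $100n\le\exp(d/2)$. The hypercontractivity assumption of [DJKS23], $\mathbb E(x\cdot v)^4\le C(v^\top\Sigma v)^2$, gives $H=C\sqrt d$ by Lemma 10. Assumption 2 is an affine-invariant counterpart of their norm bound. It does not follow from that bound when $\kappa$ is large.

**Models of Computation.** In the lower bound, batches are drawn independently from a mixture $P=\alpha\mathcal D^{\otimes n}+(1-\alpha)E$. For any $\alpha'<\alpha$, a large sample from $P$ is, with high probability, a valid input with parameter $\alpha'$.

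An SQ algorithm adaptively submits functions $\psi$ from entire batches to $[0,1]$. The oracle $\mathrm{VSTAT}(m)$ returns $p=\mathbb E_P\psi$ up to an error of $\max\{1/m,\sqrt{p(1-p)/m}\}$, which models the accuracy available from $m$ batches [FGRVX17].

A statistic of $m$ batches has *batch degree* at most $k$ if it is a sum of square-integrable functions that each depend on at most $k$ batches. This includes all polynomials of degree at most $k$.

## 4 Notation

Write $\|u\|_\Sigma^2=u^\top\Sigma u$. The *prediction error* of $w$ is $\|w-w^*\|_\Sigma$. For a set $A$ of batches, $\mathbb E_A$ denotes the average over $b\in A$, and $\mathrm{Var}_A(z^b)=\mathbb E_A\|z^b-\mathbb E_Az^b\|^2$. The batch covariance and batch gradient are

$$
S^b=\tfrac1n(X^b)^\top X^b,\qquad g^b(w)=\tfrac1n(X^b)^\top(X^bw-y^b).
$$

Setting $\xi^b=-g^b(w^*)$, we have $g^b(w)=S^b(w-w^*)-\xi^b$.

A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on quartic forms in $v\in\mathbb R^d$ that is nonnegative on squares. Evaluation at a point is an example. Each pseudo-expectation defines a semi-inner product on symmetric matrices,

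$$
\langle U,W\rangle_{\tilde{\mathbb E}}=\tilde{\mathbb E}[(v^\top Uv)(v^\top Wv)].
$$

The symbols $c,c_0,c_1$ denote positive absolute constants. Tildes hide factors polylogarithmic in $d$ and $1/\alpha$.

## 5 Main Results

The lower bound covers every $\alpha\in(0,1)$. Define

$$
\omega=\frac{\alpha}{1-\alpha},\qquad
\Gamma=\omega n+\frac1\omega,\qquad
\Lambda=(1+\omega^2)n+\frac1{\omega^2},\qquad
m_*=\frac{d^2}{\Gamma^2}.
$$

**Theorem 2.** *Let $\kappa\ge4$, and let $k$ be an even integer with $2\le k\le d/(500\Lambda)$. Let $\mu>0$ satisfy $\mu^2<1/\kappa$ and $\mu^2\le1/(2000\,\omega n)$. For a unit vector $v$, let $\mathcal D_v$ be the Gaussian linear model with*

$$
\Sigma=I-(1-1/\kappa)vv^\top,\qquad w^*=\kappa\mu v,\qquad\sigma^2=1-\kappa\mu^2.
$$

*There are mixtures $P_v=\alpha\mathcal D_v^{\otimes n}+(1-\alpha)E_v$, and a batch distribution $Q$ under which $X$ is standard Gaussian and independent of $y$, such that the following hold for uniformly random $v$.*

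*(a) Let $m\le c\,m_*/k^2$. Suppose an algorithm makes at most $2^k/10$ queries to $\mathrm{VSTAT}(m)$ for $P_v$ and outputs a list $L$ of at most $\exp(d/4)$ vectors. For some valid oracle, with probability at least $0.8$,*

$$
\min_{w\in L}\|w-w^*\|>\|w^*\|/2.
$$

*(b) Let $m\le c\,m_*/k$. Every statistic $F$ of batch degree at most $k$ satisfies*

$$
\big(\mathbb E_v\mathbb E_{P_v^{\otimes m}}F-\mathbb E_{Q^{\otimes m}}F\big)^2
\le O(mk/m_*)\,\mathrm{Var}_{Q^{\otimes m}}(F).
$$

*Part (a) remains true if the genuine covariates are conditioned on $x^\top\Sigma^{-1}x\le4d$.*

This conditioning multiplies $\Sigma$ by a scalar exponentially close to $1$ and leaves the noise independent. After rescaling, the instances satisfy all the assumptions of [DJKS23], with absolute constants in the moment and norm bounds.

**Corollary 3.** *For $\kappa,k,m$ as in Theorem 2(a), every algorithm of the kind described there fails as follows, with probability at least $0.8$ on some instance.*

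1. *If $n>\kappa/(2000\omega)$, its Euclidean error exceeds $\kappa\sigma/(90\sqrt{\omega n})$ and its prediction error exceeds $\sqrt\kappa\,\sigma/(90\sqrt{\omega n})$.*
2. *If $n\le\kappa/(2000\omega)$, both errors exceed any prescribed multiple of $\sigma$.*

*Proof.* We have $\|w^*\|/\sigma=\kappa\mu/\sqrt{1-\kappa\mu^2}$ and $\|\cdot\|_\Sigma\ge\|\cdot\|/\sqrt\kappa$. In the first case take $\mu^2=1/(2000\omega n)$. In the second, let $\mu^2$ approach $1/\kappa$. ∎

When $\alpha\le1/2$ and both $n$ and $1/\alpha$ are at most a small power of $d$, the algorithm of [DJKS23] uses far fewer than $m_*$ batches. With that budget, the error in (1) is optimal for SQ algorithms up to the factor $\log(2/\alpha)$, and the batch size cannot fall below order $\kappa/\alpha$. For $\alpha$ near $1$, the corollary also matches the error $\kappa\sigma\sqrt{(1-\alpha)/n}$ mentioned in a remark of that paper.

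The next theorem shows that the barrier ends near $m_*$.

**Theorem 4.** *Suppose Assumptions 1–3 hold and*

$$
n\ge c_1\frac{H\log^2(2/\alpha)}{\alpha},\qquad
\alpha m\ge c_1\Big(1+\frac{C_1^2d\log 2d}{n}\Big)^2\frac{\log(2d)\log^4(2/\alpha)}{\alpha^2}.
$$

*Algorithm 1 uses $\mathrm{poly}(m,n,d)$ arithmetic operations and returns a list $L$ of size at most $4/\alpha$. With probability at least $0.9$,*

$$
\min_{w\in L}\|w-w^*\|_\Sigma
=O\left(\frac{\sigma\log(2/\alpha)}{\sqrt{n\alpha}}\sqrt{1+\frac{d\log2d}{\alpha m}}\right).
$$

Under these hypotheses the error is always $O(\sigma)$. It is $\tilde O(\sigma/\sqrt{n\alpha})$ once $\alpha m\ge d$. Taking $k=\Theta(\log d)$ in Corollary 3 gives the following.

**Corollary 5.** *Fix $\alpha$, and let $n$ lie between a sufficiently large constant and $d/\log^2d$. Consider achieving prediction error $O(\sigma)$ for Gaussian covariates of arbitrary covariance. Then $O((d/n)^2\log^3d)$ batches suffice in polynomial time. An SQ algorithm with $\mathrm{poly}(d)$ queries and list size needs $\mathrm{VSTAT}(m)$ with $m=\Omega((d/n)^2/\log^2d)$.*

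In particular, with $\tilde O(d)$ batches and constant $\alpha$, the condition number can be removed at batch size $\tilde\Theta(\sqrt d)$ and no earlier. At that batch size, Theorem 4 covers every hypercontractive distribution satisfying Assumption 2, with constant $C$ and $C_1$.

**Remark.** For $\alpha\le1/2$ and $\alpha^{-2}\lesssim n\le d/\log^2 d$, our two bounds on the number of batches differ by $\tilde O(1/\alpha)$. We do not close this gap, or the gap between $\kappa$ and $\kappa^2$ in the batch size of (1). The lower bounds concern the two models of Section 3 and are not claims about all polynomial-time algorithms.

## 6 Technical Overview

**Hiding the regression vector.** We place $w^*$ along a direction $v$ of variance $1/\kappa$. Given the labels, the vector $Xv\in\mathbb R^n$ of a genuine batch has mean $\mu y$. The adversary must cancel the contribution of this mean to the second moment, which is about $\omega\mu^2n$. It has room to do so when $\mu^2\lesssim1/(\omega n)$. Since $\|w^*\|=\kappa\mu$, this hides a regression vector of norm about $\kappa/\sqrt{\omega n}$.

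**Where $(d/n)^2$ comes from.** The adversary matches all joint moments of $Xv$ up to degree three. It cannot hide the fact that all $n$ coordinates of a genuine batch are small together. This leaves a fourth-order signal of size about $\Gamma$. Two hidden directions with inner product $t\approx d^{-1/2}$ then have correlation about $\Gamma^2t^4\approx1/m_*$.

The usual SQ argument bounds this correlation using the $\chi^2$-divergence, which here is exponential in $n$. We instead bound the Hermite generating function at each $t$. This is what permits batch sizes polynomial in $d$.

**Using the fourth-order signal.** The algorithm splits a cluster of batches until $v^\top S^bv$ has small relative variance in every direction. The cluster's average covariance is then a good preconditioner. Finding a direction of large variance is a quartic problem, which we relax to a semidefinite program. Genuine batches pass the relaxed test because $S^b\otimes S^b$ has norm about $(d/n)^2$ after whitening, so that many batches suffice for matrix concentration. The same test controls the batch gradients, and no clipping is needed.

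## 7 Construction and Proof of Theorem 2

Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and put $\lambda=1-1/\kappa+\mu^2\in(3/4,1)$. In every batch of $P_v$, the components of the rows of $X$ orthogonal to $v$ are standard Gaussian and independent of everything else. It remains to specify the law of $y$ and $z=Xv$.

**Genuine batches.** Under $\mathcal D_v^{\otimes n}$, the labels have density $\varphi$, and $z\mid y\sim N(\mu y,(1-\lambda)I)$.

**Adversarial labels.** Under $E_v$, give $y$ the density $h\varphi$, where $h(y)=(1+\|y\|^2/n)/2$. The labels of $P_v$ then have density $\nu=(\alpha+(1-\alpha)h)\varphi$. Given $y$, the odds that the batch is genuine are $r=\omega/h(y)$. Writing $u=\mu\|y\|$, we have

$$
r\le2\omega,\qquad ru^2\le2\omega\mu^2n\le10^{-3}.
\tag{2}
$$

Let $Q$ draw $y$ from $\nu$ and, independently, a standard Gaussian matrix $X$.

**Adversarial covariates.** Define a law $\rho(a,\beta)$ on $\mathbb R$ as follows. If $-1<\beta\le0$, it is $N(a,1+\beta)$. If $\beta>0$, it is the equal mixture of $N(a\pm\sqrt\beta,1)$. In both cases it is symmetric about $a$ and has variance $1+\beta$.

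Choose, measurably in $y$, an orthonormal basis of $\mathbb R^n$ that begins with $y/\|y\|$. In this basis let

$$
\Pi(a,\beta,\gamma)=\rho(a,\beta)\otimes\rho(0,\gamma)^{\otimes(n-1)}.
$$

The genuine conditional law is $\Pi(u,-\lambda,-\lambda)$. The adversary draws $z$ from $\Pi(a,\beta,\gamma)$ with random parameters, chosen according to the value of $r$.

*Case $r\le1/5$.* Put $\zeta=2r/(1-r)\le1/2$ and take

$$
(a,\beta,\gamma)=
\begin{cases}
(-u,-\lambda,-\lambda)&\text{with probability }r,\\
(0,\ \zeta(\lambda-u^2),\ \zeta\lambda)&\text{with probability }1-r.
\end{cases}
$$

We call the first component the *mirror*. By (2), the second has $|\beta|\le1/2$.

*Case $r>1/5$.* Using one uniform sign in all three expressions, take

$$
\begin{aligned}
a&=-ru\pm\tfrac12\sqrt r,\\
\beta&=r\big(\lambda-\tfrac14-(1+r)u^2\big)\pm\tfrac23\sqrt r\,(1+r)u\big(3\lambda-(1+2r)u^2\big),\\
\gamma&=r\lambda\pm2\sqrt r\,(1+r)u\lambda.
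\end{aligned}
$$

Here $1+r\le6r$ and $\sqrt r\,u\le0.032$. The signed terms in $\beta$ and $\gamma$ therefore have magnitude at most $0.4r$, while the unsigned terms lie in $[0.49r,r]$. Hence

$$
0\le\beta,\gamma\le1.4r,\qquad a^2\le0.3r.
\tag{3}
$$

**Lemma 6.** *Under $P_v$, the law of $z$ given $y$ has the same moments of degree at most three as $N(0,I_n)$.*

*Proof.* In both cases, substitution shows that the adversary's parameters satisfy

$$
\mathbb E\big(a,\ \gamma,\ a\gamma,\ a^2+\beta,\ a^3+3a\beta\big)
=-r\big(u,\ -\lambda,\ -u\lambda,\ u^2-\lambda,\ u^3-3u\lambda\big).
$$

The vector multiplying $-r$ lists the same five quantities for the genuine component. That component has odds $r$, so all five have mean zero in the full mixture.

Under $\Pi(a,\beta,\gamma)$, for $j\ge2$, the monomials $z_1,\ z_1^2,\ z_1^3,\ z_j^2,\ z_1z_j^2$ have means

$$
a,\quad 1+a^2+\beta,\quad a^3+3a\beta+3a,\quad 1+\gamma,\quad a+a\gamma.
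$$

These average to their Gaussian values. Every other nonconstant monomial of degree at most three contains an odd power of some $z_j$ with $j\ge2$, and so has mean zero. ∎

Let $\mathcal L_v=dP_v/dQ$. Appendix A deduces the following from Lemma 6.

**Lemma 7.** *Each $\mathcal L_v$ lies in $L^2(Q)$. Let $K=\mathbb E_Q[\mathcal L_v\mathcal L_{v'}]-1$ for independent uniform unit vectors $v,v'$. For every integer $1\le j\le d/(500\Lambda)$,*

$$
\mathbb E|K|^j\le(c_0j^2/m_*)^j.
$$

We pass from these moments to lower bounds by the approach of [BBHLS21].

*Proof of Theorem 2.* (a) Fix a query $\psi$. Put $\bar\psi=\psi-\mathbb E_Q\psi$ and $D_v=\mathbb E_{P_v}\psi-\mathbb E_Q\psi$. By Cauchy–Schwarz in $L^2(Q^{\otimes k})$,

$$
\mathbb E_vD_v^k
=\big\langle\bar\psi^{\otimes k},\ \mathbb E_v(\mathcal L_v-1)^{\otimes k}\big\rangle
\le\mathrm{Var}_Q(\psi)^{k/2}(\mathbb EK^k)^{1/2}.
$$

Since $k$ is even, Markov's inequality gives, for small enough $c$,

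$$
\Pr_v\Big[D_v^2>\frac{\mathrm{Var}_Q(\psi)}{16m}\Big]
\le\Big(\frac{16c_0mk^2}{m_*}\Big)^{k/2}\le2^{-k}.
\tag{4}
$$

Outside this event, $\mathbb E_Q\psi$ is a valid answer for every $P$ within total variation distance $1/(4m)$ of $P_v$. To see this, let $p=\mathbb E_P\psi$ and $s=|p-\mathbb E_Q\psi|$. If $s\le1/m$, the answer is valid. Otherwise $|D_v|\ge3s/4$, and

$$
s^2\le\frac{\mathrm{Var}_Q(\psi)}{9m}\le\frac{p(1-p)+s}{9m}\le\frac{p(1-p)}{9m}+\frac{s^2}9.
$$

Thus $s^2\le p(1-p)/m$. This also covers the conditioned model: conditioning changes $P_v$ by at most $n\exp(-d/2)\le1/(4m)$, because $n\le d$, $4m\le d^2$ and $d\ge1000$.

Fix the algorithm's random bits and answer every query according to $Q$. The queries and the list are then independent of $v$. By (4), all answers are valid with probability at least $0.9$.

If $\|w-w^*\|\le\|w^*\|/2$, then $w\ne0$ and $v\cdot w/\|w\|\ge\sqrt3/2$. For fixed $w$, this spherical cap has measure at most $\exp(-3d/8)$. The list therefore contains such a vector with probability at most $\exp(-d/8)\le0.1$.

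(b) Expand the likelihood ratio of $m$ batches as

$$
\sum_{T\subseteq[m]}\mathbb E_v\prod_{b\in T}\big(\mathcal L_v(X^b,y^b)-1\big).
$$

The terms are orthogonal, and the term indexed by $T$ has squared norm $\mathbb EK^{|T|}$. Terms with $|T|>k$ are orthogonal to $F$. The claim follows from Cauchy–Schwarz and

$$
\sum_{j=1}^k\binom mj\mathbb EK^j\le\sum_{j=1}^k\Big(\frac{3c_0mj}{m_*}\Big)^j=O(mk/m_*).\qquad∎
$$

## 8 Algorithm and Proof of Theorem 4

Set

$$
\eta=\frac1{200\ln(12/\alpha)},\qquad
\delta=\frac{\alpha\eta^2}{2000},\qquad
\tau^2=\frac{\sigma^2}n\Big(6+\frac{1600\,d\ln(200d)}{\alpha m}\Big).
$$

The subroutine RandomCut, given in Appendix D, takes vectors $(z^b)_{b\in A}$ of positive variance and partitions $A$ into two nonempty sets.

> **Algorithm 1.** Start with the single cluster $B$ and an empty list $L$. Process each cluster $A$ as follows. Whenever a cluster is cut, process both parts.
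>
> 1. Let $M=\mathbb E_AS^b$. If $|A|<\alpha m/4$ or $M$ is singular, discard $A$.
> 2. Otherwise maximize $V=\mathbb E_A\|S^b-M\|_{\tilde{\mathbb E}}^2$ over pseudo-expectations with $\|M\|_{\tilde{\mathbb E}}^2\le1$, to additive accuracy $\alpha/200$. If $V>\alpha/200$, apply RandomCut to the matrices $S^b$, written in Euclidean coordinates for $\langle\cdot,\cdot\rangle_{\tilde{\mathbb E}}$.
> 3. Otherwise solve $\mathbb E_Ag^b(w)=0$. Find $u$ maximizing $V'=\mathrm{Var}_A(u\cdot g^b(w))$ subject to $u^\top Mu=1$. If $V'>18\tau^2/\eta^2$, apply RandomCut to the numbers $u\cdot g^b(w)$.
> 4. Otherwise add $w$ to $L$.

After whitening by $M$, Step 2 is a semidefinite program over moment matrices of trace at most one, with coefficients bounded by $\mathrm{poly}(m)$. Step 3 is a least-squares and an eigenvector computation.

**Regularity Conditions.** Appendix B shows that, with probability at least $0.97$, some $G'\subseteq G$ with $|G'|\ge|G|/2$ satisfies

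$$
\mathbb E_{G'}\|S^b-\Sigma\|_{\tilde{\mathbb E}}^2\le\delta\|\Sigma\|_{\tilde{\mathbb E}}^2
\quad\text{for every }\tilde{\mathbb E},
\tag{R1}
$$

$$
\mathbb E_{G'}(u\cdot\xi^b)^2\le\tau^2\|u\|_\Sigma^2
\quad\text{for every }u.
\tag{R2}
$$

Adapting a term from [DJKS23], call a cluster $A$ *nice* if $|A\cap G'|\ge|G'|/2$. The next two lemmas are proved in Appendices C and D.

**Lemma 8.** *Assume (R1) and (R2). A nice cluster $A$ is never discarded. If it is cut using vectors $z^b$, then $\mathrm{Var}_{A\cap G'}(z^b)\le\eta^2\mathrm{Var}_A(z^b)$. If it produces $w$, then $\|w-w^*\|_\Sigma\le25\tau/(\eta\sqrt\alpha)$.*

**Lemma 9.** *Let $\emptyset\ne T\subseteq A$ satisfy $\mathrm{Var}_T(z^b)\le\eta^2\mathrm{Var}_A(z^b)$. One can designate a part $A'$ of the output of RandomCut so that*

$$
\mathbb E\frac{|T\setminus A'|}{|T|}\le4\eta\,\mathbb E\frac{|A\setminus A'|}{|A|}.
$$

*Proof of Theorem 4.* Each cut is a partition, so there are at most $m-1$ cuts. The clusters that produce an output are disjoint and have size at least $\alpha m/4$. This bounds the running time and gives $|L|\le4/\alpha$.

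Fix data satisfying (R1) and (R2), and let $A_0=B$. As long as $A_i$ is nice and is cut, let $A_{i+1}$ be the part designated by Lemma 9 for $T=A_i\cap G'$. Let $a_i$ and $t_i$ be the fractions of $A_i$ and of $A_i\cap G'$ lost in this step.

We have $a_i\le\ln(|A_i|/|A_{i+1}|)$, and nice clusters have size at least $\alpha m/4$. Bounding the last step by $1$ gives $\sum_ia_i\le\ln(4/\alpha)+1\le\ln(12/\alpha)$. Applying Lemmas 8 and 9 conditionally at each step,

$$
\mathbb E\sum_it_i\le4\eta\,\mathbb E\sum_ia_i\le0.02.
$$

If the sequence ends at a cluster that is not nice, then $\prod_i(1-t_i)<1/2$, so $\sum_it_i>1/2$. This has probability at most $0.04$. Otherwise it ends at a nice cluster that produces an output, and Lemma 8 gives the stated error. The total failure probability is at most $0.07$. ∎

## Appendix A. Proof of Lemma 7

**Generating functions.** Consider a law whose density $\ell$ relative to the standard Gaussian is square-integrable. Let $\ell_i$ be the degree-$i$ Hermite component of $\ell$, and put $\Phi(t)=\sum_it^i\|\ell_i\|^2$. Equivalently, $\Phi(t)=\mathbb E[\ell(Z)\ell(Z')]$ for standard Gaussians $Z,Z'$ with correlation $t$. In particular, $\Phi$ is multiplicative over product laws.

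Gaussian integration gives, for $0\le t\le1$ and $-1<\beta\le0$,

$$
\Phi_{N(a,1+\beta)}(t)=\frac{\exp\big(a^2t/(1-\beta t)\big)}{\sqrt{1-\beta^2t^2}},
\qquad
\Phi_{W+N(0,1)}(t)=\mathbb E\exp(tWW').
\tag{5}
$$

Here $W$ is bounded and $W'$ is an independent copy. For $t<1$ we will use

$$
\exp(2tx)\le3\exp(t^2x^2)\le3(1-t^2)^{-x^2},\qquad
\cosh(\gamma t)\le(1-t^2)^{-\gamma^2/2}.
\tag{6}
$$

By (5), $\Phi_{\rho(a,\beta)}(t)\le(1-t^2)^{-1/2}\exp(2t(a^2+|\beta|))$. For $\gamma\ge0$, we have $\Phi_{\rho(0,\gamma)}(t)=\cosh(\gamma t)$. Thus, for $\gamma\ge0$,

$$
\Phi_{\Pi(a,\beta,\gamma)}(t)\le3(1-t^2)^{-f/2},\qquad f=2+n\gamma^2+2(a^2+|\beta|)^2.
\tag{7}
$$

Suppose a power series $\Phi$ has nonnegative coefficients and satisfies $\Phi(t)\le3(1-t^2)^{-f/2}$ on $[0,1)$ for some $f\ge2$. Then its terms of degree at least four satisfy

$$
\Phi^{\ge4}(t)\le6f^2t^4(1-t^2)^{-f/2}.
\tag{8}
$$

For $t\ge f^{-1/2}$ this is immediate. For smaller $t$, we have $\Phi^{\ge4}(t)\le(t\sqrt f)^4\Phi(f^{-1/2})\le6f^2t^4$.

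**The mixture.** Let $\Phi_y$ be the generating function of the law of $z$ given $y$, and let $t=v\cdot v'$. Under $Q$, the vectors $Xv$ and $Xv'$ are standard Gaussians with correlation $t$. By Lemma 6,

$$
K=K(t)=\int\Phi_y^{\ge4}(t)\,\nu(y)\,dy.
$$

Since $|K(t)|\le K(|t|)$, assume $t\ge0$. The conditional law has three components, with weights $p_i$ and generating functions $\Phi_i$. Cauchy–Schwarz in each degree gives $\Phi_y^{\ge4}\le3\sum_ip_i^2\Phi_i^{\ge4}$. We bound the contributions in turn, using $2\le\Gamma\le\Lambda$.

*Genuine and mirror components.* Each has weight $p=r/(1+r)$. Since $\nu p=\alpha\varphi$ and $p\le2\omega$, we have $\nu p^2\le2\omega^2\varphi$. By (5), (6) and $\mu^2\le1/4$, their common generating function satisfies

$$
\begin{aligned}
\int\Phi_i(t)\varphi(y)\,dy
&\le(1-\lambda^2t^2)^{-n/2}(1-2t\mu^2)^{-n/2}\\
&\le(1-t^2)^{-n/2}\exp(2t\mu^2n)\le3(1-t^2)^{-f/2},
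\end{aligned}
$$

with $f=2n+\omega^{-2}$. Here $\omega f\le2\Gamma$ and $f\le2\Lambda$. We apply (8) to the integrated series.

*The remaining component when $r\le1/5$.* We have $\gamma\le\min\{1/2,5\omega\}$. Hence (7) holds with $f\le2.5+2.5\,\omega n\le4\Gamma\le4\Lambda$.

*The two adversarial components when $r>1/5$.* By (3), inequality (7) holds with $f\le2+2nr^2+8r^2\le60nr^2\le240\Lambda$. Each weight is at most $1/(2r)$, so $p_if\le30nr\le60\Gamma$.

Applying (8) and summing gives

$$
|K(t)|\le O(\Gamma^2)\,t^4(1-t^2)^{-120\Lambda}.
\tag{9}
$$

The first bound on the genuine and mirror integral is finite at $t=1$. The other components have bounded parameters with $\beta\ge-1/2$ and $\gamma\ge0$. By (5), it follows that $\mathcal L_v\in L^2(Q)$.

**Averaging over directions.** The density of $t$ is at most $\sqrt{d/2\pi}\,(1-t^2)^{(d-3)/2}$. For $1\le j\le d/(500\Lambda)$, we have $(d-3)/2-120\Lambda j\ge d/4$. Therefore

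$$
\begin{aligned}
\mathbb E\big[t^{4j}(1-t^2)^{-120\Lambda j}\big]
&\le\sqrt{\frac d{2\pi}}\int_{\mathbb R}t^{4j}\exp(-dt^2/4)\,dt\\
&=\sqrt2\,(2/d)^{2j}(4j-1)!!\le\sqrt2\,(4j/d)^{2j}.
\end{aligned}
$$

Together with (9), this proves the lemma. ∎

## Appendix B. Regularity conditions

The assumptions and both conditions are invariant under linear changes of coordinates, so take $\Sigma=I$.

We use the following form of the matrix Bernstein inequality. Let $\bar Y$ be the average of $N$ independent copies of a $D\times D$ matrix $Y$ with $0\preceq Y\preceq\theta I$. For every $s>0$,

$$
-s(\mathbb EY+I)\preceq\bar Y-\mathbb EY\preceq s(\mathbb EY+I),
\tag{10}
$$

except with probability $2D\exp\big(-Ns^2/(2\theta(1+s))\big)$. This is [T12, Theorem 1.4] applied after conjugating by $(\mathbb EY+I)^{-1/2}$. Each centered summand then has norm and variance at most $\theta$.

**The set $G'$.** Put $R=3+8C_1^2d\ln(200d)/n$. Let $G'$ consist of the genuine batches with $\|S^b\|\le R$ and $\|\xi^b\|^2\le100\sigma^2d/n$. Let $\chi^b$ be the indicator of $b\in G'$.

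By Assumption 2, a batch has a row of squared norm above $C_1^2d$ with probability at most $0.01$. Apply (10) within the batch to $xx^\top\mathbf 1\{\|x\|^2\le C_1^2d\}$, with $s=(R-1)/2$. This gives $\Pr[\|S^b\|>R]\le0.02$.

Also $\mathbb E\,\xi^b(\xi^b)^\top\preceq\sigma^2I/n$, so the condition on $\xi^b$ fails with probability at most $0.01$. By Hoeffding's inequality, $|G'|\ge|G|/2$ with probability at least $0.99$.

**Condition (R1).** Apply (10) across $G$, with $s=\delta/36$, to each of $\chi^bS^b\otimes S^b$, $\chi^bS^b$ and $\chi^b$. Their norms are at most $R^2$. For large $c_1$, all three conclusions hold with probability at least $0.99$.

Fix any pseudo-expectation, and take norms and inner products with respect to it. If $T\succeq0$, then $(v\otimes v)^\top T(v\otimes v)$ is a sum of squares. In particular, $\langle U,I\rangle\ge0$ for $U\succeq0$. The three conclusions therefore give

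$$
\begin{aligned}
\mathbb E_G[\chi^b\|S^b\|^2]&\le\mathbb E[\chi^b\|S^b\|^2]+s\big(\mathbb E\|S^b\|^2+\|I\|^2\big),\\
\mathbb E_G[\chi^b\langle S^b,I\rangle]&\ge\mathbb E[\chi^b\langle S^b,I\rangle]-2s\|I\|^2,\\
\mathbb E_G\chi^b&\le\mathbb E\chi^b+2s.
\end{aligned}
$$

Independence within a batch and Assumption 1 give

$$
\mathbb E\|S^b-I\|^2=\tfrac1n\tilde{\mathbb E}\big[\mathbb E(x\cdot v)^4-(v^\top v)^2\big]\le\tfrac Hn\|I\|^2.
$$

In particular, $\mathbb E\|S^b\|^2\le2\|I\|^2$. Expanding the square,

$$
\mathbb E_G[\chi^b\|S^b-I\|^2]\le(H/n+9s)\|I\|^2\le\tfrac\delta2\|I\|^2,
$$

since $n\ge4H/\delta$ for large $c_1$. Passing to the average over $G'$ costs a factor of at most two.

**Condition (R2).** The case $\sigma=0$ is trivial. Otherwise apply (10) to $\chi^b(n/\sigma^2)\xi^b(\xi^b)^\top$, with $\theta=100d$ and $s=1+400d\ln(200d)/(\alpha m)$. With probability at least $0.99$, its average over $G$ is at most $(1+2s)I$. Since $\tau^2=2(1+2s)\sigma^2/n$, this gives (R2). ∎

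We finish with the certificate used in Section 3, following the idea of [HT26].

**Lemma 10.** *If $\mathbb E(x\cdot v)^4\le C(v^\top\Sigma v)^2$ for all $v$, then Assumption 1 holds with $H=C\sqrt d$.*

*Proof.* Take $\Sigma=I$ and put $J(v)=\mathbb E[(x\cdot v)^2xx^\top]$. Cauchy–Schwarz gives $J(u)\preceq C\|u\|^2I$ for every $u$. Summing over a basis gives $\mathbb E[\|x\|^2xx^\top]\preceq CdI$. Hence

$$
\|J(v)\|_F^2=\mathbb E\big[(x\cdot v)^2\,v^\top J(x)v\big]
\le C\|v\|^2\,\mathbb E\big[\|x\|^2(x\cdot v)^2\big]\le H^2\|v\|^4.
$$

In each inequality the difference is an average of products of positive semidefinite quadratic forms, and is therefore a sum of squares. The lemma follows from the identity

$$
2H\big(H\|v\|^4-\mathbb E(x\cdot v)^4\big)
=\|J(v)-Hvv^\top\|_F^2+\big(H^2\|v\|^4-\|J(v)\|_F^2\big).\qquad∎
$$

## Appendix C. Guarantees for nice clusters

We prove Lemma 8. A nice cluster has $|A\cap G'|\ge|G'|/2\ge\alpha m/4$. For any vectors $z^b$ and any point $z_0$ in a semi-inner product space,

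$$
\|\mathbb E_Az^b-z_0\|^2\le\frac8\alpha\mathrm{Var}_A(z^b)+4\,\mathbb E_{G'}\|z^b-z_0\|^2,
\tag{11}
$$

$$
\mathrm{Var}_{A\cap G'}(z^b)\le2\,\mathbb E_{G'}\|z^b-z_0\|^2.
\tag{12}
$$

For (11), bound the left side by $2\|z^b-\mathbb E_Az^b\|^2+2\|z^b-z_0\|^2$ and average over $A\cap G'$. Inequality (12) holds because the mean minimizes the mean squared distance.

**Step 1.** The cluster is large enough. Suppose $v^\top Mv=0$. Then $v^\top S^bv=0$ throughout $A$. Evaluating at $v$ in (R1) and using (11) gives $(v^\top\Sigma v)^2\le4\delta(v^\top\Sigma v)^2$, so $v=0$. Thus $A$ is not discarded.

**Step 2.** For the chosen pseudo-expectation, (11) and (R1) give

$$
\|\Sigma\|_{\tilde{\mathbb E}}^2\le2+2\|M-\Sigma\|_{\tilde{\mathbb E}}^2
\le2+16V/\alpha+8\delta\|\Sigma\|_{\tilde{\mathbb E}}^2.
$$

Hence $\|\Sigma\|_{\tilde{\mathbb E}}^2\le4+32V/\alpha$. If the cluster is cut, then $V>\alpha/200$, and this bound is at most $832V/\alpha$. By (12) and (R1), the variance over $A\cap G'$ is at most $1664\,\delta V/\alpha\le\eta^2V$.

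If the cluster is not cut, the optimum in Step 2 is at most $\alpha/100$. Evaluate at any $v$ with $v^\top Mv=1$, and write $x=v^\top\Sigma v$. Then (11) gives $(1-x)^2\le0.08+4\delta x^2$. It follows that

$$
\tfrac12M\preceq\Sigma\preceq2M.
\tag{13}
$$

**Steps 3 and 4.** Let $\Delta=w-w^*$. By (R1), $\mathbb E_{G'}(v^\top(S^b-\Sigma)v)^2\le\delta\|v\|_\Sigma^4$ for every $v$. For $u,u'$ of unit $\Sigma$-norm, polarization and Minkowski's inequality give

$$
\big(\mathbb E_{G'}(u^\top(S^b-\Sigma)u')^2\big)^{1/2}
\le\tfrac{\sqrt\delta}4\big(\|u+u'\|_\Sigma^2+\|u-u'\|_\Sigma^2\big)=\sqrt\delta.
$$

Combining this with (R2), for every $u$,

$$
\mathbb E_{G'}\big(u\cdot g^b(w)-u^\top\Sigma\Delta\big)^2
\le2\big(\delta\|\Delta\|_\Sigma^2+\tau^2\big)\|u\|_\Sigma^2.
\tag{14}
$$

If $\Delta\ne0$, apply (11) to $z^b=\Delta\cdot g^b(w)/\|\Delta\|_\Sigma$ and $z_0=\|\Delta\|_\Sigma$. The mean of $z^b$ over $A$ is zero, and its variance is at most $2V'$ by (13). We obtain $\|\Delta\|_\Sigma^2\le16V'/\alpha+8\delta\|\Delta\|_\Sigma^2+8\tau^2$. Thus, in all cases,

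$$
\|\Delta\|_\Sigma^2\le32V'/\alpha+16\tau^2.
\tag{15}
$$

The direction chosen in Step 3 has $\|u\|_\Sigma^2\le2$. By (12), (14) and (15),

$$
\mathrm{Var}_{A\cap G'}(u\cdot g^b(w))\le8\delta\|\Delta\|_\Sigma^2+8\tau^2\le256\,\delta V'/\alpha+9\tau^2.
$$

If $V'>18\tau^2/\eta^2$, the right side is at most $\eta^2V'$. Otherwise (15) gives $\|\Delta\|_\Sigma\le25\tau/(\eta\sqrt\alpha)$. ∎

## Appendix D. Subroutine RandomCut and its analysis

> **Algorithm 2 (RandomCut).**
>
> 1. Translate the vectors $z^b$ so that $0$ is a median of each coordinate over $A$. Put $\Psi(z)_j=z_j|z_j|$.
> 2. Let $I_j$ be the interval between the smallest and largest values of $\Psi(z^b)_j$. Choose $(j,\theta)$ uniformly, by length, from the disjoint union of these intervals.
> 3. Partition $A$ according to whether $\Psi(z^b)_j\le\theta$.

Both parts are nonempty almost surely.

*Proof of Lemma 9.* Work in the translated coordinates, and let $\bar z=\mathbb E_Tz^b$. Designate as $A'$ the part on the same side of the threshold as $\Psi(\bar z)$.

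The map $x\mapsto x|x|$ is increasing, so $\Psi(\bar z)_j\in I_j$ for every $j$. Therefore

$$
\Pr[b\notin A']=\frac{\|\Psi(z^b)-\Psi(\bar z)\|_1}{\sum_j|I_j|}.
$$

Let $W=\mathbb E_A\|\Psi(z^b)-\Psi(\bar z)\|_1$. It suffices to bound the corresponding average over $T$ by $4\eta W$.

Zero is a median of each coordinate of $\Psi(z^b)$, and a median minimizes the mean absolute deviation. Hence

$$
W\ge\mathbb E_A\|\Psi(z^b)\|_1=\mathbb E_A\|z^b\|^2\ge\mathrm{Var}_A(z^b).
$$

In each coordinate, at least half the batches lie weakly on the other side of zero from $\bar z_j$. Thus also $W\ge\|\bar z\|^2/2$.

Finally, $\big|x|x|-y|y|\big|\le(x-y)^2+2|x-y||y|$ for all real $x,y$. Summing over coordinates and applying Cauchy–Schwarz,

$$
\mathbb E_T\|\Psi(z^b)-\Psi(\bar z)\|_1
\le\mathrm{Var}_T(z^b)+2\|\bar z\|\sqrt{\mathrm{Var}_T(z^b)}
\le(\eta^2+2\sqrt2\,\eta)W\le4\eta W.\qquad∎
$$
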